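# The Logarithm Is Necessary in Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adversarial linear bandit, a learner repeatedly picks a point from a fixed set in $\mathbb R^d$ and sees only its own linear reward. The best general regret bound is $O(d\sqrt{T\log T})$, while the best lower bound is $\Omega(d\sqrt T)$. On the Euclidean ball, the known bounds differ by the same factor.

We show that the upper bounds are the correct ones. For $d\ge2$ and $T\ge 2d^2$, the minimax regret is $\Theta(d\sqrt{T\log(T/d^2)})$, and on the ball it is $\Theta(\sqrt{dT\log(T/d)})$ once $T/d$ is large. The logarithm appears whenever the action set has a curved piece. In particular, a semialgebraic set with at least two points has regret $\Theta(\sqrt T)$ if its convex hull is a polytope, and $\Theta(\sqrt{T\log T})$ otherwise. The lower bounds use an oblivious adversary that perturbs the optimal action at $\Theta(\log T)$ shrinking scales. The learner pays separately for every scale, while one fixed action is nearly optimal for all of them.

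## 1 Introduction

Adversarial linear bandits are the basic model of learning from partial feedback when actions are too numerous to try individually. They include multi-armed bandits, online routing and other combinatorial problems. Linearity lets the reward of one action carry information about the others, so regret can be bounded in terms of dimension even when there are infinitely many actions.

Specifically, let $A\subset\mathbb R^d$ be compact. In round $t$, the learner chooses $a_t\in A$ and observes the reward $\langle y_t,a_t\rangle\in[-1,1]$, where $y_1,\dots,y_T$ are fixed in advance by an adversary. The regret is
$$
\mathrm{Reg}=\max_{x\in A}\sum_{t=1}^T\langle y_t,x\rangle-\mathbb E\sum_{t=1}^T\langle y_t,a_t\rangle .
$$
We write $R_T(A)$ for its minimax value (see Section 2).

Dani, Hayes and Kakade (2007) proved a lower bound of $\Omega(d\sqrt T)$. Bubeck, Cesa-Bianchi and Kakade (2012) proved an upper bound of $O(d\sqrt{T\log T})$ for every $A$, and $O(\sqrt{dT\log T})$ for the Euclidean ball. To our knowledge, the remaining gap has been open since then, even for the unit disk.

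There are good reasons to suspect the upper bounds. Their logarithm comes from discretizing the action set, or from keeping away from the boundary of a barrier. A similar logarithm can be removed for multi-armed bandits (Audibert and Bubeck, 2009). Moreover, *stochastic* linear bandits admit $O(d\sqrt T)$ regret on every compact set (Gopalan, 2026). We therefore ask: *can adversarial linear bandits be solved with $O(d\sqrt T)$ regret, or at least with $O(\sqrt T)$ regret in each fixed dimension?*

### 1.1 Our Contributions

The answer to both questions is no. Our first result determines the minimax regret up to absolute constants. Let $\mathbb B^d$ be the Euclidean unit ball.

**Theorem 1.** *For all $d\ge2$ and $T\ge1$,*
$$
\sup_{A\subset\mathbb R^d}R_T(A)=\Theta\Big(\min\Big\{T,\ d\sqrt{T\log(2+T/d^2)}\Big\}\Big).
$$
*Moreover, there is an absolute constant $C$ such that:*

*(a) If $T\ge Cd$, then $R_T(\mathbb B^d)=\Theta\big(\sqrt{dT\log(T/d)}\big)$.*

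*(b) If $T\ge Cd^2$ and $N\ge C^d$, then*
$$
\sup_{A\subset\mathbb R^d,\ |A|\le N}R_T(A)=\Theta\Big(\sqrt{dT\min\{\log N,\ d\log(T/d^2)\}}\Big).
$$

Adversarial linear bandits are thus harder than stochastic ones by an unbounded factor. By part (b), adding actions keeps making the problem harder well after their number becomes exponential in $d$.

Our second result concerns individual action sets. Let $h_A(w)=\max_{x\in A}\langle w,x\rangle$. Call $A$ *curved* if, for some $w_0,v\in\mathbb R^d$, the function $s\mapsto h_A(w_0+sv)$ has a continuous, positive second derivative on some open interval. For $d\ge2$, examples include convex bodies with $C^2$ boundary and $\ell_p$ balls with $1<p<\infty$.

**Theorem 2.** *The following hold as $T\to\infty$, with constants depending on $A$.*

*(a) If $A$ is curved, then $R_T(A)=\Theta(\sqrt{T\log T})$.*

*(b) If $A$ is semialgebraic and has at least two points, then $R_T(A)=\Theta(\sqrt T)$ when $\operatorname{conv}A$ is a polytope, and $R_T(A)=\Theta(\sqrt{T\log T})$ otherwise.*

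*(c) For each $\alpha\in(0,1)$, some compact subset $A$ of the unit circle has $R_T(A)=\Theta(\sqrt{T\log^\alpha T})$.*

The upper bounds in both theorems follow from Bubeck et al. (2012). Our contribution is the lower bounds, whose construction addresses two difficulties.

- First, $L$ consecutive hard instances of length $T/L$ cost the learner $\sqrt{TL}$, but only against a comparator that changes between instances. We nest the instances. Each optimum is a zero-mean perturbation of (a rounding of) the previous one, at a smaller radius and with larger rewards. Curvature makes the last optimum nearly optimal throughout.

- Second, rewards must be bounded. Rescaling Gaussian noise so that it stays bounded for $T$ rounds loses a factor $\sqrt{\log T}$, which is exactly the factor we want to gain. We use compactly supported noise and track Fisher information, which adds up exactly under adaptive sampling.

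### 1.2 Related Work

**Upper bounds.** Abernethy, Hazan and Rakhlin (2008) obtained $\sqrt{T\log T}$ dependence efficiently using self-concordant barriers. Hazan and Karnin (2016) obtained $O(d\sqrt{T\log T})$ in polynomial time. Perturbed-leader methods reach this rate on the cube and the ball (Lévy et al., 2026), and reach it up to logarithms on general sets given an optimal design (Wei, 2026). Theorem 1 shows that the general bound cannot be improved when $T\ge d^3$.

**Lower bounds.** The bounds of Dani et al. (2007) and Shamir (2015) grow at most as $\sqrt T$, as does the $\Omega(\sqrt{dT})$ bound for the ball (Jacobsen et al., 2026). Our analysis of a *single* phase follows a known pattern, in which information can be acquired only by incurring regret (Rusmevichientong and Tsitsiklis, 2010; Shamir, 2013). We implement it with the van Trees inequality (Gill and Levit, 1995), as Keskin and Zeevi (2014) did for dynamic pricing.

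**Changing action sets.** The closest construction is that of Li, Wang and Zhou (2019). They prove that a factor $\sqrt{\log T}$ is necessary in stochastic *contextual* linear bandits, using nested parameter intervals and geometrically growing features. Our schedule of scales shares this idea. In their problem, the action set and the benchmark action change over time. Here both must stay fixed.

## 2 Setting and Preliminaries

Action sets are nonempty and compact, and $\|\cdot\|$ is the Euclidean norm. The admissible reward vectors are
$$
A^\circ=\{y:\ |\langle y,x\rangle|\le1\text{ for all }x\in A\}.
$$
This set is symmetric, so rewards and losses are interchangeable. We define $R_T(A)$ as the infimum over randomized learners of the supremum of $\mathrm{Reg}$ over fixed sequences $y_1,\dots,y_T\in A^\circ$. The learner knows $A$ and $T$.

**Known upper bounds.** We use two results of Bubeck et al. (2012). For finite $A\subset\mathbb R^d$, exponential weights with John's exploration gives
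$$
R_T(A)=O\big(\sqrt{dT\log|A|}\big). \tag{1}
$$
For $\gamma\in(0,1)$ and $0<\eta\le1/(4d)$, mirror descent on the ball gives
$$
R_T(\mathbb B^d)=O\big(\gamma T+\eta^{-1}\log(1/\gamma)+\eta dT\big). \tag{2}
$$

**Bounded noise.** A law on $\mathbb R$ has *information at most $J$* if it has a compactly supported, continuously differentiable density $p$ with $\int_{p>0}(p')^2/p\le J$. For $\xi\sim p$, the score $(p'/p)(\xi)$ then has mean zero and second moment at most $J$.

Let $\nu_q$ be the law on $\mathbb B^q$ with density proportional to $(1-\|z\|^2)^4$. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $Z\sim\nu_q$ and $r>0$. The law of $r\langle Z,e\rangle$ is the same for all unit vectors $e$, and has information at most $12q/r^2$.*

## 3 Warm-up with a one-dimensional quadratic

This section explains the construction informally. The proofs do not rely on it. Suppose that playing $x\in[-1,1]$ costs $\mu(x-s)^2$, and that the cost is observed with noise of constant variance. We call $s$ the *target* and $\mu\le1$ the *intensity*. A linear reward on a circle behaves like this near its maximizer.

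### 3.1 One scale gives $\sqrt n$

Suppose the learner knows $s$ to within $\delta$ and has $n$ rounds. If it learns nothing further, it pays about $n\mu\delta^2$.

Playing $x$ yields Fisher information of order $\mu^2(x-s)^2$, which is $\mu$ times the cost. Improving on precision $\delta$ requires information $\delta^{-2}$, and hence costs about $1/(\mu\delta^2)$. If $\mu\delta^2=n^{-1/2}$, both options cost $\sqrt n$.

### 3.2 Sharing a comparator across scales

Only the product $\mu\delta^2$ matters, so there is an equally hard instance at every radius between $1$ and $n^{-1/4}$. Run these instances in succession, with radii $\delta_k=M^{-k}$ for a large constant $M$. Obtain each target by perturbing the previous one.

The learner pays order $\sqrt n$ in every phase, because each perturbation is new. The final target lies within $O(\delta_k/M)$ of the $k$th target, so it pays only $O(\sqrt n/M^2)$ in phase $k$. There is room for $L=\Theta(\log T)$ phases of length $n=T/L$, giving regret of order $L\sqrt n=\sqrt{TL}$.

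## 4 General setting

We first isolate the properties used in the warm-up.

An *$(m,\beta,J)$-family* on $A$, with $\beta\ge1$, consists of:

- bounded measurable functions $\Delta,F:A\times\mathbb B^m\to\mathbb R$, with $F$ continuously differentiable in its second argument;
- a measurable map $\sigma:A\to\mathbb R^m$ and a map $x^\star:\mathbb B^m\to A$;
- a noise law with information at most $J$.

For all $x\in A$ and $s,s'\in\mathbb B^m$, we require
$$
\|\sigma(x)-s\|^2\le\beta\,\Delta(x,s), \tag{G1}
$$
$$
\|\nabla_sF(x,s)\|^2\le\beta\,\Delta(x,s), \tag{G2}
$$
$$
\Delta(x^\star(s'),s)\le\beta\,\|s-s'\|^2. \tag{G3}
$$

In a round with target $s$ and intensity $\mu$, playing $x$ costs $\mu\Delta(x,s)$ and reveals only $\mu F(x,s)+\xi$, where $\xi$ is fresh independent noise. The three conditions say that a cheap action locates the target, that a cheap action reveals little, and that an action suited to a nearby target is cheap.

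> **Algorithm 1: Multiscale adversary**
>
> **Input:** $L\le T$, $M=\lceil16\beta\rceil$, and positive radii with $\delta_1\le1/2$ and $\delta_{k+1}\le\delta_k/M$.
>
> **Initialize:** $c_0=0\in\mathbb R^m$ and $n=\lfloor T/L\rfloor$.
>
> **For** $k=1,\dots,L$:
>
> 1. Draw $U_k\in[-1,1]^m$ with independent coordinates of law $\nu_1$.
> 2. Run $n$ rounds with target $s_k=c_{k-1}+\delta_kU_k/\sqrt m$ and intensity $\mu_k=m/(\delta_k^2\sqrt{Jn})$.
> 3. Round each coordinate of $U_k$ to a nearest multiple of $1/M$, giving $\bar U_k$. Set $c_k=c_{k-1}+\delta_k\bar U_k/\sqrt m$.

The adversary never looks at the learner's actions. Rounding ensures that $c_L$ takes at most $(2M+1)^{mL}$ values.

**Theorem 4.** *Suppose $JT\delta_L^4\ge2Lm^2$. Then all intensities in Algorithm 1 are at most $1$, and the expected cost of every learner exceeds that of the fixed action $x^\star(c_L)$ by at least*
$$
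\frac{m}{37\beta}\sqrt{\frac{TL}{J}}. \tag{3}
$$

Since $2L\le M^L$, the radii $\delta_k=M^{-k}$ satisfy the hypothesis whenever
$$
M^{5L}\le JT/m^2. \tag{4}
$$

The proof uses the following bound for one phase, which we prove in Section 5.

**Lemma 5 (Cost of one phase).** *Let $\delta>0$ and $\|c\|+\delta<1$. Draw $s=c+\delta U/\sqrt m$, where $U$ has independent coordinates of law $\nu_1$. Over $n$ rounds with target $s$ and intensity $\mu=m/(\delta^2\sqrt{Jn})$, every learner has expected cost at least $m\sqrt{n/J}/(13\beta)$.*

*Proof of Theorem 4.* We have $n\ge T/(2L)$, so the hypothesis gives $\mu_k\le\mu_L\le1$. Also, $\|c_k-c_{k-1}\|\le\delta_k$, and hence $\|c_{k-1}\|+\delta_k\le\sum_j\delta_j<1$. Put $\rho=m\sqrt{n/J}$, so that $n\mu_k\delta_k^2=\rho$ for every $k$.

Condition on $U_1,\dots,U_{k-1}$ and on the history before phase $k$. Then $c_{k-1}$ is fixed, while $U_k$ and the noise in phase $k$ keep their laws. By Lemma 5, the learner's expected cost in this phase is at least $\rho/(13\beta)$.

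For the comparator, every realization satisfies
$$
\|s_k-c_L\|\le\|s_k-c_k\|+\sum_{j>k}\delta_j\le\frac{3\delta_k}{M}.
$$
By (G3), its cost in phase $k$ is at most
$$
n\mu_k\beta\,\frac{9\delta_k^2}{M^2}\le\frac{9\rho}{256\beta}\le\frac{\rho}{26\beta}.
$$
The total difference is therefore at least $L\rho/(26\beta)$. Using $n\ge T/(2L)$ and $26\sqrt2<37$ gives (3). ∎

**Passing to linear rewards.** Call a family *linear* if there are a continuous map $w:\mathbb B^m\to\mathbb R^d$, a constant $b$, a bounded zero-mean random vector $\zeta$, and a measurable factorization $x=r(x)\hat x$ with $r(x)\in\mathbb R$, such that:

1. $\Delta(x,s)=b-\langle w(s),x\rangle$ and $F(x,s)=\langle w(s),\hat x\rangle$;
2. $\langle\zeta,\hat x\rangle$ has the family's noise law for every $x\in A$;
3. $\mu w(s)+\zeta\in A^\circ$ for all $\mu\in[0,1]$ and $s\in\mathbb B^m$.

**Lemma 6.** *Suppose the family in Theorem 4 is linear. Then $R_T(A')$ is at least (3) for every compact $A'\subseteq A$ that contains all possible values of $x^\star(c_L)$.*

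*Proof.* In phase $k$, set $y_t=\mu_kw(s_k)+\zeta_t$, using independent copies $\zeta_t$ of $\zeta$. After round $nL$, set $y_t=0$. These vectors belong to $A^\circ\subseteq(A')^\circ$ and can be drawn before play begins.

The reward in round $t$ is the known number $r(a_t)$ times
$$
\mu_kF(a_t,s_k)+\langle\zeta_t,\hat a_t\rangle .
$$
Given all targets, the learner's random seed and the earlier noise, the last term has the family's noise law. It is therefore fresh independent noise, and any bandit learner is a learner in the sense of Theorem 4.

Both $a_t$ and $x^\star(c_L)$ are independent of $\zeta_t$, so
$$
\mathbb E\langle y_t,x^\star(c_L)-a_t\rangle=\mu_k\,\mathbb E\big[\Delta(a_t,s_k)-\Delta(x^\star(c_L),s_k)\big].
$$
Summing over $t$ shows that the regret, averaged over the random sequence, is at least (3). So is its supremum over fixed sequences. ∎

**Analysis for the worst-case sets.** The next proposition supplies the lower bounds in Theorem 1. Appendix A gives the choices of $L$ and the matching upper bounds.

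**Proposition 7.** *There is an absolute constant $c>0$ such that, for all integers $d\ge2$ and $L\ge1$:*

*(a) If $2^{40L}\le T/d$, then $R_T(\mathbb B^d)\ge c\sqrt{dTL}$.*

*(b) If $2^{40L}\le T/d^2$, then some convex body in $\mathbb R^d$, and some subset of it with at most $2^{10dL}$ points, both have minimax regret at least $cd\sqrt{TL}$.*

*Proof.* Parametrize a cap of the unit sphere in $\mathbb R^{m+1}$ by
$$
\phi(s)=\Big(\sqrt{1-\|s\|^2/4},\ s/2\Big),\qquad s\in\mathbb B^m .
$$
Its Jacobian satisfies $\|D\phi(s)\|_{\rm op}^2\le\frac1{12}+\frac14<1$ and $D\phi(s)^\top\phi(s)=0$. Consequently, for every vector $z$,
$$
\|\nabla_s\langle\phi(s),z\rangle\|\le\|z-\phi(s)\|. \tag{5}
$$
For $z\in\mathbb B^{m+1}$, define $\Delta(z,s)=\frac12(1-\langle\phi(s),z\rangle)$. Then
$$
\|z-\phi(s)\|^2\le4\Delta(z,s), \tag{6}
$$
with equality when $\|z\|=1$.

Let $\sigma(z)$ be twice the last $m$ coordinates of $z$, and let $x^\star(s)=\phi(s)$. By (6), $\|\sigma(z)-s\|^2\le16\Delta(z,s)$. The equality case and the Jacobian bound give $\Delta(\phi(s'),s)\le\|s-s'\|^2/4$. Thus (G1) and (G3) hold with $\beta=16$, and $M=2^8$. We use the radii $\delta_k=M^{-k}$.

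*(a) The ball.* Take $m=d-1$, $w=\phi/2$, $b=1/2$, and $2\zeta\sim\nu_d$. Let $r(z)=\|z\|$ and $\hat z=z/\|z\|$, with $\hat 0$ any fixed unit vector. Reward vectors have norm at most $1$, and Lemma 3 gives $J=48d$.

Since $\|\hat z-z\|=1-\|z\|\le\|z-\phi(s)\|$, inequalities (5) and (6) give
$$
\|\nabla_sF(z,s)\|^2\le\tfrac14\|\hat z-\phi(s)\|^2\le\|z-\phi(s)\|^2\le4\Delta(z,s).
$$
This is (G2). Condition (4) holds because $JT/m^2\ge T/d$. Lemma 6 now gives the claim, as $m\ge d/2$.

*(b) A cylinder.* For $d=2$, use the family in (a). For $d\ge3$, take $m=d-2$ and $A=[1,2]\times\mathbb B^{d-1}$, writing $x=(x_0,z)$. Use the functions $\Delta$ and $\sigma$ of $z$ defined above, and set
$$
w(s)=(0,\phi(s)/2),\qquad x^\star(s)=(1,\phi(s)),\qquad \hat x=x/x_0,\qquad \zeta=(Z/4,0),
$$
where $Z\sim\nu_1$. Rewards lie in $[-1,1]$. The noise $\langle\zeta,\hat x\rangle=Z/4$ has information at most $J=192$.

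Here $F(x,s)=\langle\phi(s),z\rangle/(2x_0)$, so (5) and (6) give $\|\nabla_sF\|^2\le\Delta$. Condition (4) holds because $JT/m^2\ge T/d^2$. Since $m\ge d/3$, Lemma 6 gives $\Omega(d\sqrt{TL})$.

In both cases, the lemma also applies to the set of possible comparators, which has at most $513^{mL}\le2^{10dL}$ points. ∎

**Analysis for curved sets.** One curved direction is enough to run the same adversary.

**Proposition 8.** *If $A$ is curved, then $R_T(A)=\Omega(\sqrt{T\log T})$, with a constant depending on $A$.*

*Proof.* Rescaling $A$ does not change $R_T(A)$, so assume $A\subseteq\mathbb B^d$. Below, $K$ denotes constants that do not depend on $x$, $s$ or $T$.

Let $g(s)=h_A(w_0+sv)$. A strictly convex function has at most two zeros. After shrinking the interval and reparametrizing it, we may therefore assume that $g$ is $C^2$ and nonzero on $[-2,2]$, with $g''\ge a>0$ there. Define
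$$
w(s)=\lambda\,\frac{w_0+sv}{|g(s)|},\qquad b=\lambda\operatorname{sign}(g),
$$
where $\lambda>0$ is small enough that $\|w(s)\|\le1/2$ on $[-2,2]$. Then
$$
\Delta(x,s)=b-\langle w(s),x\rangle=\frac{\lambda}{|g(s)|}\,G(x,s),
\qquad G(x,s):=g(s)-\langle w_0+sv,x\rangle\ge0 .
$$
Choose $\zeta$ and $\hat x$ as for the ball, and put $F(x,s)=\langle w(s),\hat x\rangle$. The reward vectors are admissible, and $J=48d$.

We use an elementary fact. If $f\ge0$ and $|f'|,|f''|\le K$ on $[-2,2]$, then $f'(s)^2\le2Kf(s)$ on $[-1,1]$. Indeed,
$$
0\le f\big(s-f'(s)/K\big)\le f(s)-f'(s)^2/(2K).
$$
The first two derivatives of $G(x,\cdot)$ and $\Delta(x,\cdot)$ are bounded uniformly in $x$. Applying the fact to both gives, for $|s|\le1$,
$$
(g'(s)-\langle v,x\rangle)^2\le K\Delta(x,s),\qquad \langle w'(s),x\rangle^2\le K\Delta(x,s). \tag{7}
$$

For (G1), let $\sigma(x)$ minimize $|g'(\sigma)-\langle v,x\rangle|$ over $\sigma\in[-1,1]$. Then
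$$
a|\sigma(x)-s|\le|g'(\sigma(x))-g'(s)|\le2|g'(s)-\langle v,x\rangle|,
$$
and the first inequality in (7) applies.

For (G2), the case $\Delta(x,s)\ge\lambda/2$ is immediate because $w'$ is bounded. Otherwise $|\langle w(s),x\rangle|>\lambda/2$, so $\|x\|>\lambda$. The second inequality in (7) then gives
$$
(\partial_sF(x,s))^2=\langle w'(s),x\rangle^2/\|x\|^2\le K\Delta(x,s).
$$

For (G3), let $x^\star(s')$ maximize $\langle w(s'),\cdot\rangle$ over $A$. The nonnegative function $\Delta(x^\star(s'),\cdot)$ vanishes at $s'$, so its derivative vanishes there too. Taylor's theorem gives $\Delta(x^\star(s'),s)\le K(s-s')^2$.

We have built a linear $(1,\beta,48d)$-family, with $\beta$ independent of $T$. Apply Lemma 6 with $\delta_k=M^{-k}$ and $L=\lfloor\log T/(5\log M)\rfloor$. ∎

The construction also makes the warm-up rigorous.

**Corollary 9.** *For $m\ge1$ and $T\ge2^{40}m^2$, adversarial bandit convex optimization on $\mathbb B^m$ has minimax regret $\Omega(m\sqrt{T\log(T/m^2)})$. This holds for $1$-Lipschitz quadratic losses with values in $[-1,1]$.*

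*Proof.* Take $\Delta(x,s)=F(x,s)=\|x-s\|^2/8$, let $\sigma$ and $x^\star$ be the identity, and let $2\xi\sim\nu_1$. This is an $(m,16,48)$-family. Use the losses $f_t(x)=\mu_k\Delta(x,s_k)+\xi_t$ in phase $k$, and zero afterwards. The noise cancels in the regret. Apply Theorem 4 with $\delta_k=2^{-8k}$ and $L=\lfloor\log_2(T/m^2)/40\rfloor$. ∎

## 5 Analysis of a single phase

We now prove Lemma 5. Because the observations are adaptive and their support depends on the target, we derive the required van Trees inequality directly.

*Proof of Lemma 5.* Conditioning on its random seed, we may assume the learner is deterministic. Each $a_t$ is then a function of the earlier observations $o_1,\dots,o_{t-1}$. Define
$$
D=\mathbb E\sum_{t=1}^n\Delta(a_t,s),\qquad \tilde s=\frac1n\sum_{t=1}^n\sigma(a_t).
$$
The expected cost is $\mu D$. By convexity and (G1),
$$
\mathbb E\|\tilde s-s\|^2\le\beta D/n. \tag{8}
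$$

Let $\pi$ be the density of $s$, and let $p$ be the noise density. The joint density of the target and the observations is
$$
P(s,o)=\pi(s)\prod_{t=1}^np\big(o_t-\mu F(a_t,s)\big).
$$
For fixed $o$, the actions and $\tilde s$ do not depend on $s$. The function $P$ has bounded support, is continuously differentiable in $s$, and has bounded gradient in $s$. Integration by parts gives
$$
\iint\langle\tilde s-s,\nabla_sP\rangle\,ds\,do=m .
$$
Since $P\ge0$, its gradient in $s$ vanishes wherever $P$ does. Cauchy–Schwarz therefore yields
$$
m^2\le\mathbb E\|\tilde s-s\|^2\cdot\mathbb E\|\nabla_s\log P\|^2. \tag{9}
$$

Writing $\xi_t$ for the noise in round $t$, we have
$$
\nabla_s\log P=\nabla\log\pi(s)-\mu\sum_{t=1}^n\frac{p'(\xi_t)}{p(\xi_t)}\,\nabla_sF(a_t,s).
$$
Given $s,\xi_1,\dots,\xi_{t-1}$, the action $a_t$ is fixed and the $t$th score has mean zero. All terms on the right are thus orthogonal in $L^2$. By Lemma 3, each of the $m$ coordinates of $s$ has information at most $12m/\delta^2$. Together with (G2), this gives
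$$
\mathbb E\|\nabla_s\log P\|^2\le\frac{12m^2}{\delta^2}+\mu^2J\beta D. \tag{10}
$$

Set $z=\beta D/(n\delta^2)\ge0$. Substituting (8) and (10) into (9) gives
$$
1\le12z+\frac{\mu^2Jn\delta^4}{m^2}\,z^2=12z+z^2 .
$$
Hence $z\ge1/13$, and
$$
\mu D\ge\frac{n\mu\delta^2}{13\beta}=\frac{m\sqrt{n/J}}{13\beta}. \qquad\blacksquare
$$

## 6 Discussion and future work

**Arbitrary action sets.** Theorem 2 classifies the dependence on $T$ for semialgebraic sets and shows that other sets have intermediate rates. We do not have a geometric quantity that determines $R_T(A)$ for every compact set, even in the plane.

**Constants and convex losses.** We have not optimized the constants, and the ones above are very large. Determining the leading constant on the disk is a natural next question. For one-dimensional convex losses, Corollary 9 rules out $O(\sqrt T)$ regret, but we do not prove a matching upper bound.

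## A Remaining proofs of the main theorems

### A.1 Proof of Theorem 1

Take $C=2^{40}$.

**Upper bounds.** Every set satisfies $R_T(A)\le2T$, which suffices when $T<d^2$. Suppose $T\ge d^2$, and put $\varepsilon=d/\sqrt T$. The function $x\mapsto\sup_{y\in A^\circ}|\langle y,x\rangle|$ is a norm on the span of $A$, and its unit ball contains $A$. Thus $A$ contains an $\varepsilon$-net in this norm with at most $(3/\varepsilon)^d$ points. Applying (1) to the net gives
$$
R_T(A)\le\varepsilon T+O\big(d\sqrt{T\log(3/\varepsilon)}\big)=O\big(d\sqrt{T\log(2+T/d^2)}\big). \tag{11}
$$
Together, (1) and (11) give the upper bound in (b). For (a), use (2) with $\gamma=\sqrt{d/T}$ and $\eta=\sqrt{\log(T/d)/(dT)}$. The condition $\eta\le1/(4d)$ holds because $T\ge Cd$.

**Lower bounds.** For (a), use Proposition 7(a) with $L=\lfloor\log_2(T/d)/40\rfloor$. For (b), use Proposition 7(b) with
$$
L=\Big\lfloor\tfrac1{40}\min\big\{(\log_2N)/d,\ \log_2(T/d^2)\big\}\Big\rfloor\ge1 .
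$$
When $T\ge Cd^2$, the main claim follows from the same proposition with $L=\lfloor\log_2(T/d^2)/40\rfloor$.

It remains to prove a lower bound of $\Omega(T)$ when $T<Cd^2$. If $T\ge4C$, apply Proposition 7(b) with $L=1$ in dimension $d'=\lfloor\sqrt{T/C}\rfloor\in[2,d]$, and embed the resulting set in $\mathbb R^d$. This gives $cd'\sqrt T=\Omega(T)$. If $T<4C$, take $A=\{\pm e_1\}$, a uniformly random $y_1\in\{\pm e_1\}$, and zero rewards afterwards. The expected regret is $1=\Omega(T)$. ∎

### A.2 Proof of Theorem 2

**(a)** Combine Proposition 8 with (11).

**(b)** Suppose $\operatorname{conv}A$ is a polytope. Its vertices belong to $A$ and include an optimal comparator, so (1) gives $O(\sqrt T)$. For the lower bound, choose $x,x'\in A$ and $y\in A^\circ$ with $\langle y,x-x'\rangle\ne0$. Let $y_t=\epsilon_ty$ with independent uniform signs. Every learner has expected reward zero. The better of $x$ and $x'$ has expected reward
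$$
\tfrac12|\langle y,x-x'\rangle|\;\mathbb E\Big|\sum_t\epsilon_t\Big|=\Omega(\sqrt T).
$$

By (a), it now suffices to show that $\operatorname{conv}A$ is a polytope whenever $A$ is not curved. The function $h_A$ is semialgebraic by the Tarski–Seidenberg theorem. Smooth cell decomposition (van den Dries, 1998, Chapter 7) gives finitely many connected open sets, with dense union in $\mathbb R^d$, on each of which $h_A$ is $C^2$.

On these sets the Hessian is positive semidefinite. If $A$ is not curved, it must vanish, so $h_A$ agrees on the $i$th set with an affine function $\langle p_i,\cdot\rangle+b_i$. By convexity, each of these functions is a global lower bound on $h_A$. By density and continuity, their maximum equals $h_A$. Homogeneity then gives
$$
h_A(w)=\lim_{t\to\infty}h_A(tw)/t=\max_i\langle p_i,w\rangle .
$$
Hence $\operatorname{conv}A$ is the convex hull of the finitely many points $p_i$.

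**(c)** Use the disk family from Proposition 7(a), for which $m=1$, $M=256$ and $J=96$. Let $i_k=\lceil k^{1/\alpha}\rceil$ and $\delta_k=M^{-i_k}$. The integers $i_k$ are strictly increasing, so these radii are valid in Algorithm 1. Define
$$
A=\Big\{\phi\Big(\sum_{k\ge1}\delta_ku_k\Big):\ u_k\in\{j/M:\ j\in\mathbb Z,\ |j|\le M\}\Big\}.
$$
This set is a continuous image of a product of finite sets, so it is compact. It contains every possible $x^\star(c_L)$.

For the lower bound, let $L$ be the largest integer with $M^{5i_L}\le T$. Then $L=\Theta(\log^\alpha T)$ and $T\delta_L^4\ge M^{i_L}\ge2L$. Lemma 6 gives $R_T(A)=\Omega(\sqrt{TL})$.

For the upper bound, let $L'$ be the smallest integer with $\delta_{L'}\le1/T$, so that $L'=O(\log^\alpha T)$. Setting $u_k=0$ for $k>L'$ gives a Euclidean $(1/T)$-net inside $A$ with at most $513^{L'}$ points. Since $A$ spans $\mathbb R^2$, the set $A^\circ$ is bounded. Restricting to the net therefore costs $O(1)$ in total, and (1) gives $R_T(A)=O(\sqrt{TL'})$. ∎

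## B Information of the noise (Proof of Lemma 3)

Rotation invariance gives the first claim. Integrating out $q-1$ coordinates shows that $\langle Z,e\rangle$ has density proportional to $(1-u^2)_+^\kappa$, where $\kappa=(q+7)/2\ge4$. This density is continuously differentiable and compactly supported.

Put $B_j=\int_{-1}^1(1-u^2)^j\,du$. Integration by parts gives
$$
B_\kappa=\frac{2\kappa}{2\kappa+1}B_{\kappa-1},\qquad
\int_{-1}^1u^2(1-u^2)^{\kappa-2}\,du=\frac{B_{\kappa-1}}{2(\kappa-1)}.
$$
The information is therefore
$$
\frac{4\kappa^2}{B_\kappa}\int_{-1}^1u^2(1-u^2)^{\kappa-2}\,du
=\frac{\kappa(2\kappa+1)}{\kappa-1}\le\frac43(q+8)\le12q .
$$
Multiplying a random variable by $r$ divides its information by $r^2$. ∎
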